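# Finite-State Universal Denoising and the Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual data array over a finite alphabet is observed through a known discrete memoryless channel and is to be reconstructed noncausally. Universal denoisers such as the DUDE are known to compete with sliding-window rules. We ask whether one can compete with all *finite-state* denoisers. This class contains two-way automata, Viterbi smoothers, and maximum a posteriori denoisers for hidden Markov random fields, and each of its outputs may depend on the whole noisy array. The answer depends on the dimension of the data. For sequences and every channel of full row rank, sliding windows approximate all $S$-state denoisers, uniformly in the clean data. The same holds for two-dimensional images under a support condition, which is met by all full-rank channels with positive entries or binary input, and by erasure channels. In these cases the DUDE is therefore finite-state universal. In three or more dimensions there is a channel satisfying the same condition for which no finite-state universal denoiser exists. We also show that for sequences, under the support condition, the window needed to match $S$ states has worst-case order $\log^2 S$, whereas order $\log S$ suffices in causal filtering.

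## 1 Introduction

Since the work of Ziv and Lempel [22], the standard test of a universal algorithm has been comparison with the best finite-state machine, on every individual sequence. Such comparisons are usually made in two steps. The algorithm is first shown to compete with rules that look at a bounded window of the data, and these rules are then shown to approximate every finite-state machine. Feder, Merhav and Gutman [5] carried out this program for prediction. Ordentlich, Weissman, Weinberger, Somekh-Baruch and Merhav [17, 20] carried it out for filtering, the causal estimation of an individual sequence observed through a discrete memoryless channel (DMC). By Lemma 5.1 of [17], a filter with memory $k$ comes within $O(\sqrt{(\log S)/k})$ of any filter with $S$ states.

This paper concerns denoising, in which every estimate may use all the noisy data. The discrete universal denoiser (DUDE) supplies the first step, for sequences [19] and for images [16]. To our knowledge, the second step has been missing. This leaves the classical model-based denoisers outside the individual-sequence guarantee. Neither the Viterbi algorithm nor energy minimization for a Markov random field [7, 8] is a sliding-window rule.

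Two difficulties arise that have no causal counterpart. First, a two-way machine can make all of its outputs depend on every input, as it does when it computes a parity. The chain-rule argument behind the causal result then does not apply, and unbiased estimates of the loss need not concentrate [15]. Second, in $d$ dimensions, the machine can import on the order of $\ell^{d-1}$ bits into a cube of side $\ell$. This is negligible compared with the volume, but the volume turns out to be the wrong comparison. If the clean data resemble a code operating exactly at its decoding threshold, then on the order of $\ell^{d/2}$ bits can decide whether the cube is decodable. The two exponents agree at $d=2$.

We prove the following.

* For $d=1$ and any channel of full row rank, and for $d=2$ and any *regular* channel (Section 2), sliding windows approximate finite-state denoisers uniformly over all clean arrays (Theorem 5.1). Thus, on a regular channel and on every individual image, the DUDE does asymptotically at least as well as maximum a posteriori restoration under any finite-state Markov random field model, even one tuned to the clean image.
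* For $d=1$ and regular channels, a window of order $\log^2 S$ suffices to match $S$ states, and this order cannot be reduced (Theorem 6.1).
* For $d\ge3$ there is a regular channel on which no denoiser is finite-state universal, and on which a single finite-state rule beats all sliding windows (Theorem 7.1).

The closest earlier work is that of Ordentlich [15], who showed that adding a little noise allows one to match the better of two arbitrary denoisers on the binary symmetric channel. Our auxiliary Lemma 5.2 builds on that idea, and is also related to self-supervised validation [3] and data fission [11]. Selection of this kind does not reach the two-dimensional case, which requires an argument across many scales. Other extensions of the theory treat switching among sliding-window rules [13, 14], fixed lookahead [21], and unknown channels [6].

The comparison of a boundary with the square root of a volume is the heuristic of Imry and Ma [9] for random-field magnets. It was proved in two dimensions by Aizenman and Wehr [1] and in three by Bricmont and Kupiainen [4]. Related questions for stochastic filtering are studied in [18]. These works suggest the form of our answer, but we use none of their results. Our three-dimensional code borrows the recursive structure of polar codes [2], and its layout is in the spirit of [10].

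Notation is fixed in Section 2 and the problem is defined in Section 3. Section 4 passes to a Bayesian problem and finds a scale at which a sliding window is almost unbeatable. Section 5 proves the approximation theorem, Section 6 determines the window length for sequences, and Section 7 treats three or more dimensions.

## 2 Notation and preliminaries

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The loss matrix $\Lambda$ has entries in $[0,1]$ and columns $\lambda_{\hat x}$. The channel matrix $\Pi$ has nonzero columns $\pi_z$, and is always assumed to have full row rank. As in [17], there is then a function $h:\mathcal Z\to\mathbb R^{\mathcal X}$ with

$$\sum_z\Pi(a,z)\,h(z)[a']=\mathbf 1\{a=a'\}.\tag{1}$$

Put $h_{\max}=\max_z\|h(z)\|_1$.

Write $c\prec c'$ if the support of $\pi_c$ is contained in that of $\pi_{c'}$. We call $\Pi$ *regular* if, for every $c'\in\mathcal Z$, the columns $\{\pi_c:c\prec c'\}$ span all vectors supported in the support of $\pi_{c'}$. A full-row-rank channel is regular if its entries are positive, if its input is binary, or if it is an erasure channel.

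Let $V_n=\{1,\dots,n\}^d$, and let $e_1,\dots,e_d$ be the lattice unit vectors. Distances are in the maximum norm. The restriction of an array $x$ to a set $B$ is $x_B$, and $x^n=x_{V_n}$. Cubes of side $\ell$ are identified with $V_\ell$ by translation. For arrays on a finite set $B$, let

$$L(x,y)=\frac1{|B|}\sum_{t\in B}\Lambda(x_t,y_t).$$

## 3 The universal denoising problem

We use the semi-stochastic setting of [17]. An individual array $x\in\mathcal X^{\mathbb N^d}$ is sent through the DMC, producing $Z$. A *denoiser* $\hat{\mathbf X}$ is a possibly randomized map from $\mathcal Z^{V_n}$ to $\hat{\mathcal X}^{V_n}$. Its expected loss is $R_{\hat{\mathbf X}}(x^n)=EL(x^n,\hat{\mathbf X}(Z^n))$.

A *sliding-window denoiser of order $k$* applies one fixed function to the noisy symbols within distance $k$ of each site, with blanks at positions outside $V_n$. Let $\mu_k(x^n)$ be the least expected loss of such a rule. It is nonincreasing in $k$. If $k\ge n$, every deterministic denoiser is of this form.

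A *finite-state denoiser* has a finite ordered state set $\mathcal S$, costs $g_0:\mathcal S\times\mathcal Z\to[0,\infty]$ and $g_1,\dots,g_d:\mathcal S^2\to[0,\infty]$, and a reconstruction function $f:\mathcal S\times\mathcal Z\to\hat{\mathcal X}$. It also has fixed boundary states at the sites outside $V_n$ that are adjacent to it. These play the role of the initial state of a filter. Given $z^n$, the denoiser chooses states on $V_n$ to minimize

$$\sum_{t\in V_n}g_0(s_t,z_t)+\sum_{i=1}^d\ \sum_{t:\,\{t,t+e_i\}\cap V_n\ne\emptyset}g_i(s_t,s_{t+e_i}),\tag{2}$$

and outputs $f(s_t,z_t)$ at $t$. Sums are compared first by their number of infinite terms and then by their finite parts. Ties are broken lexicographically.

With costs in $\{0,\infty\}$, and after enlarging the state set, (2) can enforce a next-state recursion. The class therefore contains the deterministic finite-state filters of [17], machines with a forward and a backward pass, and halting two-way automata (use crossing sequences as states). With costs equal to negative log-probabilities, it contains Viterbi smoothing and maximum a posteriori restoration of hidden Markov random fields.

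Let $\phi_S(x^n)$ be the least expected loss of a finite-state denoiser with at most $S$ states. Its costs, reconstruction function and boundary states may all be chosen with knowledge of $x^n$. A sequence of denoisers is *finite-state universal* if

$$\limsup_{n\to\infty}\,[R_{\hat{\mathbf X}}(x^n)-\phi_S(x^n)]\le0\qquad\text{for all }S\text{ and }x.\tag{3}$$

It is *sliding-window universal* if (3) holds with $\mu_k$ in place of $\phi_S$, for all $k$. The DUDE, with a slowly growing window, is sliding-window universal [19, 16].

Our positive results use only one property of (2). A *list map of size $M$ at scale $\ell$* assigns to each $z\in\mathcal Z^{V_\ell}$ a nonempty set $\mathcal Y(z)\subseteq\hat{\mathcal X}^{V_\ell}$ with at most $M$ elements. A denoiser *admits* $\mathcal Y$ if, for every input $z^n$ and every cube $B\subseteq V_n$ of side $\ell$, its output on $B$ belongs to $\mathcal Y(z_B)$.

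**Lemma 3.1** *At every scale $\ell$, an $S$-state denoiser admits a list map of size $S^{2d\ell^{d-1}}$.*

*Proof:* The states on $B$ are the lexicographically first minimizer of the terms of (2) that involve $B$, given the states at the $2d\ell^{d-1}$ adjacent sites. They are thus a function of those states and of $z_B$, and this function does not depend on the location of $B$. □

## 4 Denoising as a Bayesian problem

Fix $x^n$ and extend it periodically to $\mathbb Z^d$. Let $X_t=x_{t+T}$, with $T$ uniform on $\{0,\dots,n-1\}^d$. The field $X$ is stationary. In this section and in the proofs that use it, $Z$ denotes the channel output for $X$, with independent noise at all sites of $\mathbb Z^d$.

Let $p_t^k\in\mathbb R^{\mathcal X}$ be the conditional law of $X_t$ given the noisy symbols within distance $k$ of $t$. Let $y_t^*(Z)$ be the first minimizer of $p_t^k\cdot\lambda_{\hat x}$, so that $y^*$ is the Bayes sliding-window rule of order $k$. For $B=V_\ell$ and a list map $\mathcal Y$, define the gain of the list over this rule by

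$$G(Z)=L(X_B,y_B^*(Z))-\min_{y\in\mathcal Y(Z_B)}L(X_B,y).\tag{4}$$

**Lemma 4.1** *If $k\le\ell$ and $\hat{\mathbf X}$ admits $\mathcal Y$, then*

$$\mu_k(x^n)-R_{\hat{\mathbf X}}(x^n)\le EG(Z)+3d\ell/n.$$

*Proof:* All but a fraction $2dk/n$ of the sites have their window inside $V_n$. Hence $\mu_k(x^n)\le EL(X_B,y_B^*)+2dk/n$.

The cube $T+B$ lies in $V_n$ except with probability at most $d\ell/n$. For each such $T$, the expected minimum in (4) is at most the expected loss of $\hat{\mathbf X}$ on $T+B$. Each site belongs to at most $\ell^d$ of these cubes. Averaging over $T$ therefore bounds the expected minimum by $R_{\hat{\mathbf X}}(x^n)+d\ell/n$. □

The next lemma finds a scale at which no denoiser improves appreciably on $y^*$, even on an event of small fixed probability. Let $N=\ell^d$, and let $B^+$ be the set of sites within distance $k$ of $B$.

**Lemma 4.2** *For every $\eta\in(0,1)$ there is $K=K(\eta,d,\Pi)$ with the following property. For every stationary $X$ there are $k\le\ell\le K$ such that*

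$$(2k+1)^d\le\eta\sqrt N,\tag{5}$$

*and such that every reconstruction $y$ of $X_B$ computed from $Z_{B^+}$ and independent randomness satisfies*

$$E\Big[\big(L(X_B,y_B^*)-L(X_B,y)\big)_+^2\Big]\le8\eta.\tag{6}$$

*Proof:* The numbers $q_k=E\|p_0^k\|_2^2$ lie in $[0,1]$ and are nondecreasing. Let $\ell(k)$ be the least $\ell$ satisfying (5), and note that $\ell(k)\ge k$. Put $k_0=0$ and $k_{j+1}=k_j+\ell(k_j)$. For $J=\lceil|\mathcal X|h_{\max}^2/\eta^2\rceil$, some $j<J$ has $q_{k_{j+1}}-q_{k_j}\le1/J$. Take $k=k_j$, $\ell=\ell(k_j)$ and $K=k_J$.

Let $\Delta_t$ be the indicator vector of $X_t$ minus $p_t^k$. For $t\in B$, the set $B^+$ contains the window of radius $k$ about $t$ and is contained in the window of radius $k+\ell$. Orthogonality of martingale increments gives

$$E\big\|E[\Delta_t\mid Z_{B^+}]\big\|_1\le\sqrt{|\mathcal X|(q_{k+\ell}-q_k)}\le\eta/h_{\max}.\tag{7}$$

By conditioning on the randomness, we may assume that $y$ is a function of $Z_{B^+}$. Set

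$$\xi_t=\Delta_t\cdot\lambda_{y_t}\in[-1,1],\qquad D_y=\frac1N\sum_{t\in B}\xi_t.$$

Let $t,u\in B$ be more than $k$ apart. We can write $\xi_t\xi_u=\Delta_t\cdot\psi(X_u,Z_u,Z')$, where $Z'=Z_{B^+\setminus\{u\}}$ and the vector $\psi$ has entries in $[-1,1]$. Put

$$\bar\psi(a,Z')=\sum_c\Pi(a,c)\psi(a,c,Z').$$

Given $(X,Z')$, the vector $\Delta_t$ is fixed and $Z_u$ has law $\Pi(X_u,\cdot)$. Using this fact twice, the second time together with (1), we obtain

$$E\xi_t\xi_u=E\big[\Delta_t\cdot\bar\psi(X_u,Z')\big]=E\Big[\Delta_t\cdot\sum_a h(Z_u)[a]\,\bar\psi(a,Z')\Big].$$

The last vector multiplying $\Delta_t$ is a function of $Z_{B^+}$ alone, and its entries are bounded by $h_{\max}$. By (7), $|E\xi_t\xi_u|\le\eta$.

There are at most $N(2k+1)^d\le\eta N^2$ other pairs $(t,u)$, so $ED_y^2\le2\eta$. The same bound holds for $y^*$. Since $p_t^k\cdot\lambda_{y_t^*}\le p_t^k\cdot\lambda_{y_t}$, we have

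$$L(X_B,y_B^*)-L(X_B,y)\le D_{y^*}-D_y,$$

and (6) follows. □

Decorrelation of this type is usually obtained by revealing a few clean symbols [12]. Here the choice of scale and the identity (1) give it without revealing any.

## 5 Sliding-window approximations of finite-state denoisers

**Theorem 5.1** *Suppose that $d=1$, or that $d=2$ and $\Pi$ is regular. For every $S$ and $\varepsilon>0$ there is $k$ such that, for all $n$ and all $x^n$,*

$$\mu_k(x^n)\le\phi_S(x^n)+\varepsilon.\tag{8}$$

*Consequently, every sliding-window universal sequence of denoisers, and in particular the DUDE, is finite-state universal.*

For $d=2$ we need a way to choose from a long list. We overwrite a few noisy symbols, form the list from the altered data, and use the original symbols to score its members.

**Lemma 5.2** *Let $\Pi$ be regular. There is $C=C(\Pi)$ for which the following holds. Let $X$ be any random array, with channel output $Z$. Let $\mathcal Y$ be a list map of size $M$ on a cube $B$ of $N$ sites, and let $0<\theta\le1/2$. From $Z_B$ and independent randomness one can compute an array $\tilde Z_B$ and a reconstruction $\hat y$ such that, with $\tilde Z=Z$ outside $B$:*

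*(a) $\Pr\{\tilde Z_t\ne Z_t\}\le\theta$ for every $t$.*

*(b) The laws of $(X,Z)$ and $(X,\tilde Z)$ are within $C\theta\sqrt N$ in total variation, and for every measurable set $A$,*

$$\Pr\{(X,\tilde Z)\in A\}\ge e^{-C\theta^2N}\Pr\{(X,Z)\in A\}^2.$$

*(c) For every $\varepsilon\in(0,1]$,*

$$\Pr\Big\{L(X_B,\hat y)>\min_{y\in\mathcal Y(\tilde Z_B)}L(X_B,y)+\varepsilon\Big\}\le2Me^{-\varepsilon^2\theta N/C}.$$

*Proof:* Implied constants depend only on $\Pi$. Independently at each $t\in B$, with probability $\theta$, draw a uniform symbol $c'\in\mathcal Z$. If $Z_t\prec c'$, *mark* $t$ and set $\tilde Z_t=c'$. At unmarked sites set $\tilde Z_t=Z_t$. This gives (a).

Let $\tilde\Pi$ be the channel from $X_t$ to $\tilde Z_t$. By the definition of $\prec$, it has the same zeros as $\Pi$. Also $|\tilde\Pi-\Pi|\le\theta$ and $\tilde\Pi\ge\Pi/2$ entrywise. Summing over the support of row $a$,

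$$\sum_c\frac{\Pi(a,c)^2}{\tilde\Pi(a,c)}=1+\sum_c\frac{(\Pi(a,c)-\tilde\Pi(a,c))^2}{\tilde\Pi(a,c)}=1+O(\theta^2).$$

The density of the law of $(X,Z)$ with respect to that of $(X,\tilde Z)$ therefore has second moment $e^{O(\theta^2N)}$. Both parts of (b) follow by the Cauchy–Schwarz inequality, the first being trivial when $\theta^2N>1$.

By regularity there are weights $w(c,c',\hat x)$ such that

$$\sum_{c\prec c'}\Pi(a,c)\,w(c,c',\hat x)=\tilde\Pi(a,c')\Lambda(a,\hat x)\qquad\text{for all }a.\tag{9}$$

They can be taken to be $O(1)$, by applying a fixed linear right inverse to the right side. Let $\hat y$ minimize, over $y\in\mathcal Y(\tilde Z_B)$, the score

$$\hat L(y)=\frac{|\mathcal Z|}{\theta N}\sum_{t\text{ marked}}w(Z_t,\tilde Z_t,y_t).$$

Condition on $(X,\tilde Z)$. This fixes the list and leaves the sites independent. If $(X_t,\tilde Z_t)=(a,c')$ and $c\prec c'$, then $t$ is marked with $Z_t=c$ with conditional probability $\theta\Pi(a,c)/(|\mathcal Z|\tilde\Pi(a,c'))=O(\theta)$.

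By (9), $\hat L(y)$ has conditional mean $L(X_B,y)$. Its summands and its variance are $O(1/(\theta N))$. Bernstein's inequality bounds the probability of a deviation exceeding $\varepsilon/2$ by $2e^{-\varepsilon^2\theta N/C}$. A union bound over the list gives (c). □

*Proof of Theorem 5.1:* Assume $\varepsilon<1$. We will choose $\eta$ depending only on $S$, $\varepsilon$ and $\Pi$. Given $x^n$, take $k$ and $\ell$ from Lemma 4.2. Let $\mathcal Y$ be the list map of Lemma 3.1 for a denoiser attaining $\phi_S(x^n)$. We claim that $EG(Z)\le4\varepsilon$.

If $d=1$, the list consists of at most $S^2$ functions of $Z_B$. Summing (6) over them gives $E[G(Z)_+^2]\le8\eta S^2$, so $\eta=\varepsilon^2/S^2$ suffices.

If $d=2$, the size $M$ of the list satisfies $\log M\le\beta\sqrt N$, with $\beta=4\log S$. Apply Lemma 5.2 with

$$\theta=\tau/\sqrt N,\qquad\tau=C(\beta+1)/\varepsilon^2.$$

By (5), $\sqrt N\ge1/\eta$, so $\theta\le1/2$ when $\eta$ is small. Suppose that $\Pr\{G(Z)>3\varepsilon\}\ge\varepsilon$. Then part (b) gives

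$$\Pr\{G(\tilde Z)>3\varepsilon\}\ge\varepsilon^2e^{-C\tau^2}.\tag{10}$$

On the other hand, $G(\tilde Z)$ is the sum of the three terms

$$L(X_B,y_B^*(\tilde Z))-L(X_B,y_B^*(Z)),$$
$$L(X_B,y_B^*(Z))-L(X_B,\hat y),$$
$$L(X_B,\hat y)-\min_{y\in\mathcal Y(\tilde Z_B)}L(X_B,y).$$

Each output of $y^*$ depends on $(2k+1)^d$ symbols. By (a) and (5), the first term thus has expected absolute value at most $\theta(2k+1)^d\le\tau\eta$. The second term is controlled by (6). By (c), the third exceeds $\varepsilon$ with probability at most $2e^{-\sqrt N}$. Hence

$$\Pr\{G(\tilde Z)>3\varepsilon\}\le\frac{\tau\eta}{\varepsilon}+\frac{8\eta}{\varepsilon^2}+2e^{-1/\eta}.$$

Since $\tau$ does not depend on $\eta$, this contradicts (10) for small enough $\eta$. So $\Pr\{G(Z)>3\varepsilon\}<\varepsilon$, and the claim follows because $G\le1$.

In both cases Lemma 4.1 now gives $\mu_K(x^n)\le\phi_S(x^n)+4\varepsilon+3dK/n$. Let $k^*=\lceil3dK/\varepsilon\rceil$. For $n\ge k^*$ we obtain $\mu_{k^*}\le\phi_S+5\varepsilon$. For $n<k^*$ we have $\mu_{k^*}\le\phi_S$, since the window covers the whole array. Rescaling $\varepsilon$ proves (8), and the statement on universality follows at once. □

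The argument for $d=2$ applies in any dimension to a denoiser admitting lists of size $\exp(\beta\ell^{d/2})$ at all scales. On regular channels it therefore also covers the exact forward–backward smoother of a homogeneous $S$-state hidden Markov model. Indeed, given $z_B$, the decisions of that smoother on an interval $B$ depend only on the signs of $O(\ell)$ linear forms in the outer product of the two incoming messages. The number of such sign patterns is $O(\ell)^{S^2}$.

The value of $k$ obtained for $d=2$ is very large, and we make no claim about its optimality. We do not know whether regularity can be dropped when $d=2$.

For later use, note that a sliding-window universal sequence exists for every regular channel and every $d$. Apply Lemma 5.2 with $X=x$, $B=V_n$ and $\theta=N^{-2/3}$. Let the list consist of the outputs of all rules of order $k_n$, where $k_n\to\infty$ slowly enough that $\log M\le N^{1/4}$ for large $n$. Parts (b) and (c) give expected loss at most $\mu_{k_n}(x^n)+o(1)$.

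## 6 The window length for sequences

Let $d=1$. Define $\kappa(S,\varepsilon)$ as the least $k$ such that

$$\limsup_{n\to\infty}\max_{x^n}\,[\mu_k(x^n)-\phi_S(x^n)]\le\varepsilon.$$

The corresponding quantity for causal filters is $O(\varepsilon^{-2}\log S)$ [17].

**Theorem 6.1** *For every regular channel, $\kappa(S,\varepsilon)=O(\varepsilon^{-6}\log^2(S/\varepsilon))$ for $0<\varepsilon\le1/2$. For the binary erasure channel with erasure probability $1/2$, Hamming loss, and any fixed $\varepsilon\in(0,1/4)$,*

$$\kappa(S,\varepsilon)=\Theta(\log^2S)\qquad(S\to\infty).$$

*Proof:* For the upper bound, apply Lemma 5.2 to the field $X$ of Section 4, with $\ell=k+1$, $M=S^2$ and $\theta=\varepsilon/\sqrt\ell$. Each $\hat y_t$ uses only symbols within distance $k$ of $t$, so $EL(X_B,y_B^*)\le EL(X_B,\hat y)$. Parts (b) and (c) give

$$EG(Z)\le\varepsilon+2S^2e^{-\varepsilon^3\sqrt\ell/C}+C\varepsilon.$$

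This is at most $(C+2)\varepsilon$ once $\sqrt\ell\ge C\varepsilon^{-3}\log(2S^2/\varepsilon)$. Apply Lemma 4.1 and rescale $\varepsilon$.

For the lower bound, fix a small $\gamma>0$, let $b$ be large, and put $m=\lfloor\gamma b\rfloor$. A *word* consists of blocks $u_1,\dots,u_m\in\mathbb F_2^{2b}$. With $u_0=u_{m+1}=0$, define

$$\sigma_i=A_iu_i+A_i'u_{i+1}\in\mathbb F_2^b,\qquad0\le i\le m,$$

where the $b\times2b$ matrices are independent and uniform. Call an erasure set $\mathcal E$ in the word *good* if:

1. No nonzero word supported in $\mathcal E$ has $\sigma_0=\dots=\sigma_m=0$.
2. The map from words supported in $\mathcal E$ to $(\sigma_1,\dots,\sigma_{m-1})$ is onto.

By Kolmogorov's maximal inequality, except with probability $8m/b\le8\gamma$, every run of $r$ consecutive blocks contains between $rb-b/2$ and $rb+b/2$ erasures. Fix such an $\mathcal E$.

If property 1 fails, restricting a violating word to a maximal run of $r$ nonzero blocks gives another violation. For a given run there are at most $2^{rb+b/2}$ candidates. Each satisfies the $r+1$ groups of checks that meet it with probability $2^{-(r+1)b}$.

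If property 2 fails, there is a linear dependence among the checks restricted to $\mathcal E$. We may likewise take its coefficient vectors to be nonzero on exactly one run of $r$ groups. For a given run there are at most $2^{rb}$ candidates. Each vanishes on the erased positions of the $r+1$ blocks that it meets with probability at most $2^{-(r+1)b+b/2}$.

Each property thus fails with probability at most $m^22^{-b/2}$. For large $b$, we can fix the matrices so that the random erasure set is good with probability at least $1-9\gamma$.

Form a *frame* from a word drawn uniformly subject to $\sigma_1=\dots=\sigma_{m-1}=0$. Precede it by $\sigma_0$ and follow it by $\sigma_m$, repeating each of these $2b$ bits $\lceil2\log_2b\rceil$ times. Let $x$ be a concatenation of independent frames.

The frame constraints can be enforced by costs in $\{0,\infty\}$. The state holds the position in the frame, the current bit, and the partial sums of the at most two unfinished groups of checks. For large $b$ this takes at most $8^b$ states. By property 1, a frame is recovered exactly if its erasure set is good and no repeated bit is wholly erased. The latter condition fails with probability at most $2/b$. Hence $\limsup_n\phi_{8^b}(x^n)\le10\gamma$.

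Now let $t$ be a position in the word. If $t\in\mathcal E$ and $\mathcal E\setminus\{t\}$ is good, property 2 gives an admissible word that is supported in $\mathcal E$ and has a one at $t$. The bit at $t$ is then uniform given the noisy word. Since all erasure sets are equally likely, this event has probability at least $1/2-9\gamma$. Any rule whose window lies inside the word therefore errs with probability at least $1/4-5\gamma$.

For $k=\lfloor\gamma bm\rfloor$ and large $b$, this applies to a fraction at least $1-2\gamma$ of the positions in a frame. By the law of large numbers, applied to the finitely many rules of order $k$, almost every $x$ satisfies

$$\liminf_n\,[\mu_k(x^n)-\phi_{8^b}(x^n)]\ge1/4-16\gamma.$$

Choose $\gamma$ with $1/4-16\gamma>\varepsilon$, and take $b=\lfloor\log_8S\rfloor$. Then $\kappa(S,\varepsilon)>k\sim\gamma^2b^2$. □

In this example, a list of size $\exp(O(\sqrt N))$, indexed by $(\sigma_0,\sigma_m)$, far outperforms every single denoiser of a word of length $N$. The two-dimensional case of Theorem 5.1 therefore cannot be deduced from the list size at one scale.

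## 7 Three or more dimensions

Given a finite set $\mathcal A$, the *labelled erasure channel* has inputs $(a,u)\in\mathcal A\times\mathbb F_2$. It transmits the label $a$ unchanged and erases the bit $u$ with probability $1/2$. The loss is Hamming loss on the bit. This channel is regular, so Theorem 5.1 applies to it for $d\le2$. Random guessing has loss $1/4$, so the gaps below are essentially the largest possible.

**Theorem 7.1** *Let $d\ge3$ and $\varepsilon>0$. There are a labelled erasure channel and an integer $S$ such that:*

*(a) For every sequence of denoisers $\hat{\mathbf X}$ there is an array $x$ with*

$$\limsup_n\,[R_{\hat{\mathbf X}}(x^n)-\phi_S(x^n)]\ge1/4-\varepsilon.$$

*(b) There are an array $x$ and one $S$-state rule $\hat{\mathbf X}^0$, with the same fixed state at all boundary sites, such that for every $k$,*

$$\limsup_n\,[\mu_k(x^n)-R_{\hat{\mathbf X}^0}(x^n)]\ge1/4-\varepsilon.$$

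We work in $d=3$ until the end of the proof. We construct a linear code in which a cube of side $n$ is undecodable by itself, but becomes decodable given a *digest* of $n^{5/3}$ bits. The exponent exceeds $3/2$, so the digest absorbs the fluctuations of the noise. It is less than $2$, so the digest can pass through a face of the cube.

For a large integer $j_0$ and $j\ge1$, put

$$M_j=8^{j+j_0},\quad K_j=M_j^3,\quad w_j=M_j^{5/3},\quad n_j=M_1\cdots M_j,\quad m_j=n_j^{5/3},$$

and let $n_0=m_0=1$. Tile $\mathbb N^3$ by *level-$j$ cubes* of side $n_j$. Each has $K_j$ children of level $j-1$. We call $V_{n_j}$ the *corner cube* of level $j$.

We define a linear code $\mathcal C_j$ on a level-$j$ cube and a linear digest $\sigma_j:\mathcal C_j\to\mathbb F_2^{m_j}$. At level zero, $\mathcal C_0=\mathbb F_2$ and $\sigma_0$ is the identity. Given words of $\mathcal C_{j-1}$ on the children, let $u_r\in\mathbb F_2^{K_j}$ collect the $r$-th bits of their digests, for $1\le r\le m_{j-1}$. The combined word belongs to $\mathcal C_j$ if $H_{j,r}u_r=0$ for every $r$. Its digest is $(D_{j,r}u_r)_r$. Here $D_{j,r}$ has $w_j$ rows, and the matrices are chosen inductively as follows.

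Given an erasure set, a *null word* of a cube is a codeword supported on its erased sites. Let $I_r$ be the set of children having a null word whose digest has its first nonzero bit in position $r$. Call the parent cube *good* if, for every $r$, on the space of vectors supported in $I_r$,

$$H_{j,r}\text{ is onto,}\qquad(H_{j,r},D_{j,r})\text{ is one-to-one.}\tag{11}$$

The children belong to $I_r$ independently, with a common probability $p$ determined by the lower levels. Give $H_{j,r}$ exactly $\max\{0,\lfloor K_jp-w_j/2\rfloor\}$ rows, and draw both matrices uniformly. By Hoeffding's inequality, $\big||I_r|-K_jp\big|\le w_j/4$ except with probability $2e^{-w_j^2/(8K_j)}$. In that case the two parts of (11) fail with probabilities at most $2^{-w_j/4}$ and $2^{1-w_j/4}$.

Since $w_j^2/K_j=2^{j+j_0}$, we can fix the matrices so that a level-$j$ cube is bad with probability at most

$$\delta_j=m_{j-1}\big(2e^{-2^{j+j_0}/8}+3\cdot2^{-w_j/4}\big).$$

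As $\log_2m_{j-1}\le5(j+j_0)^2$, we can choose $j_0$ so that $\delta=\sum_j\delta_j\le\varepsilon/2$.

Let $\mathcal C$ be the compact group of binary arrays on $\mathbb N^3$ whose restriction to every level-$j$ cube is in $\mathcal C_j$, for all $j$.

**Lemma 7.2** *(a) Let $t\in V_{n_j}$. With probability at least $1-\delta$, every null word of $V_{n_j}$ with zero digest vanishes at $t$.*

*(b) If the clean bits are drawn from the Haar measure on $\mathcal C$, every estimate of any one bit from the entire noisy array errs with probability at least $1/4-\delta/2$.*

*Proof:* (a) Consider a null word with zero digest in a good cube. If some $u_r$ is nonzero, take the least such $r$. Then $u_r$ is supported in $I_r$ and is annihilated by both matrices, contradicting (11). So the restrictions to all children have zero digest. With probability at least $1-\delta$, all cubes containing $t$ are good, and we can descend to level zero.

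(b) In a good cube, the map from tuples of null words of the children to $(H_{j,r}u_r)_r$ is onto. Indeed, the definition of $I_r$ lets us make $u_r$ any vector supported in $I_r$ while keeping $u_1=\dots=u_{r-1}=0$. By (11), the values $H_{j,r}u_r$ can thus be prescribed in increasing order of $r$.

Let $\mathcal E$ be the erasure set. Suppose that $t\in\mathcal E$ and that all cubes containing $t$ are good for $\mathcal E\setminus\{t\}$. Switching the erasure status of $t$ preserves probability, so this event has probability at least $1/2-\delta$.

On this event, every cube containing $t$ has a null word with a one at $t$. This is clear at level zero. Given such a word in a child, extend it by zero to the parent. Then cancel its check values by adding null words of the children for $\mathcal E\setminus\{t\}$. This does not change the bit at $t$.

These cubes exhaust $\mathbb N^3$. By compactness there is $v\in\mathcal C$, supported in $\mathcal E$, with $v_t=1$. Given $\mathcal E$, adding $v$ preserves the Haar measure and the channel output, and flips the bit at $t$. The conditional error probability is therefore $1/2$. □

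It remains to enforce the code with boundedly many states. For each level-$j$ cube, take a linear circuit that reads the digests of the children, imposes the checks, and computes the digest. It can be built from $O(K_j^2m_{j-1})$ copy, addition and zero nodes, joined by wires that each carry one bit.

Each input node is joined by an *entry wire* to the corresponding output node of a child. At level one, it is joined to the data bit. Each output node also has an *exit wire*, running in direction $-e_1$ to the face of the cube. In a corner cube the exit wire continues to the boundary site with first coordinate zero. In other cubes it ends freely. We may arrange that every node meets at most three wires in total.

**Lemma 7.3** *The nodes can be placed at sites, and the wires along lattice paths, so that boundedly many wires pass through each site. Each circuit lies in its own cube, apart from the last edge of the exit wires of corner cubes.*

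*Proof:* Use the same placement in all cubes of a given level. At level one, place the nodes arbitrarily. For $j\ge2$, assign each input node to the child from which it reads, and all other nodes to the first child. Place each node independently and uniformly among those sites of its assigned child whose three coordinates are congruent to $2^j$ modulo $2^{j+1}$. Route a wire between two nodes by changing one coordinate at a time.

Let $j\ge3$, and consider the entry, internal and exit wires of level $j$. Along each straight segment, the two fixed coordinates are coordinates of end nodes. A site on such a wire thus has a coordinate with 2-adic valuation $j$ or $j-1$. Hence each site is used by at most six levels $j\ge3$.

Since $\log n_j$ has order $j^2$, both $M_j$ and $2^j$ are $n_j^{o(1)}$. A level-$j$ circuit therefore has at most $n_j^{5/3+o(1)}$ wires. Each passes through a given site $t$ with probability at most

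$$3\big(2^{j+1}/n_{j-2}\big)^2=n_j^{-2+o(1)}.$$

The only level-$j$ wires that can meet $t$ are the internal and exit wires of the cube containing $t$, and the entry wires in the child containing $t$. Distinct end nodes of these wires are placed independently, and each wire shares a node with at most four others. If 80 of them meet $t$, then 16 with pairwise disjoint end nodes do so. This has probability at most $n_j^{-16/3+o(1)}$.

By periodicity, a union bound over $n_j^3$ sites suffices, and the resulting probabilities are summable in $j$. By the Borel–Cantelli lemma, there is a placement in which all sufficiently high levels put fewer than 80 wires through every site. The finitely many other levels have bounded load by periodicity. □

*Proof of Theorem 7.1:* Let $W$ bound the number of wires on a lattice edge, and number the wires on each edge. A state is a vector in $\mathbb F_2^{1+6W}$, consisting of a data bit and $W$ bits for each of the six incident edges. We add one further state $*$.

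Let $\mathcal A$ be the set of affine subspaces of $\mathbb F_2^{1+6W}$. Label each site by the set of vectors consistent with the wires and nodes at that site, with unused wire numbers carrying zero. These labels do not depend on the codeword.

Set $g_0(s,z)=0$ if $s$ belongs to the label in $z$ and its data bit agrees with $z$ whenever that bit is unerased. Set $g_i(s,s')=0$ if the two states agree on their common edge or one of them is $*$. All other costs are infinite. The reconstruction is the data bit.

Let $x$ have these labels and any bit array in $\mathcal C$. Take $n=n_j$, and let the boundary states carry the true wire values. The true configuration has cost zero, so the minimizer also has cost zero. Its data bits then form a word of $\mathcal C_j$ with the true digest, agreeing with all unerased bits. By Lemma 7.2(a),

$$\phi_S(x^{n_j})\le\delta\qquad\text{for all }j.\tag{12}$$

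By Lemma 7.2(b), the Haar average of $R_{\hat{\mathbf X}}(x^{n_j})$ is at least $1/4-\delta/2$, for any denoiser. By the reverse Fatou lemma, some $x$ satisfies

$$\limsup_jR_{\hat{\mathbf X}}(x^{n_j})\ge1/4-\delta/2.\tag{13}$$

Together with (12), this proves (a).

For (b), apply (13) to the sliding-window universal sequence of Section 5. This gives an array $x$ with $\limsup_j\mu_k(x^{n_j})\ge1/4-\delta/2$ for every $k$. At the output nodes of all corner cubes, alter the labels so that they prescribe the true digest bits.

The altered sites have density zero. Indeed, for each $i$, those of level at most $i$ are finite in number, and the others have all coordinates divisible by $2^i$. So, for each $k$, $\mu_k$ changes by $o(1)$. Let $\hat{\mathbf X}^0$ be the rule above, with $*$ at every boundary site. It now reads the digest from the labels, and its loss at each $n_j$ is still at most $\delta$. This proves (b).

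For $d>3$, use the same construction in every three-dimensional slice obtained by fixing the last $d-3$ coordinates. Draw the codewords of the slices independently, and set $g_i=0$ for $i>3$. All the estimates above are unchanged. □

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130:489–528, 1990.

[2] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory*, 55(7):3051–3073, 2009.

[3] J. Batson and L. Royer. Noise2Self: blind denoising by self-supervision. *Proc. Int. Conf. Machine Learning*, 2019.

[4] J. Bricmont and A. Kupiainen. Phase transition in the 3d random field Ising model. *Comm. Math. Phys.*, 116:539–572, 1988.

[5] M. Feder, N. Merhav, and M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Inform. Theory*, 38(4):1258–1270, 1992.

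[6] M. Frey, J. H. Manton, and J. Zhu. Universal denoising without channel knowledge. arXiv:2607.28948, 2026.

[7] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intell.*, 6(6):721–741, 1984.

[8] D. M. Greig, B. T. Porteous, and A. H. Seheult. Exact maximum a posteriori estimation for binary images. *J. Roy. Statist. Soc. B*, 51(2):271–279, 1989.

[9] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35:1399–1401, 1975.

[10] A. N. Kolmogorov and Ya. M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 19:261–268, 1967.

[11] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.

[12] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19(4):385–403, 2008.

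[13] T. Moon and T. Weissman. Discrete denoising with shifts. *IEEE Trans. Inform. Theory*, 55(11), 2009.

[14] T. Moon, T. Weissman, and J.-Y. Kim. Discrete denoising of heterogenous two-dimensional data. arXiv:1007.1799, 2010.

[15] E. Ordentlich. Denoising as well as the best of any two denoisers. arXiv:2007.05905.

[16] E. Ordentlich, G. Seroussi, S. Verdú, M. J. Weinberger, and T. Weissman. A discrete universal denoiser and its application to binary images. *Proc. IEEE Int. Conf. Image Processing*, 2003.

[17] E. Ordentlich, T. Weissman, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Discrete universal filtering through incremental parsing. *Proc. Data Compression Conference*, 2004.

[18] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20, 2015.

[19] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory*, 51(1):5–28, 2005.

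[20] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. *IEEE Trans. Inform. Theory*, 53(4):1253–1264, 2007.

[21] P. Yan, J. Jeong, N. Sagan, and T. Weissman. Universal discrete filtering with lookahead or delay. arXiv:2501.10609, 2025.

[22] J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Inform. Theory*, 24(5):530–536, 1978.
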